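# IMAGINARY TRAINING SAMPLES AND EXACT BAYES FACTORS

Claude

*Autonomous unpublished manuscript*

An arithmetic intrinsic Bayes factor is usually defended by showing that, in large samples, it approximates the Bayes factor of a reasonable prior. Berger and Pericchi (2004) proposed drawing training samples from the distribution of the data given a sufficient statistic. We ask whether the resulting average, for two nested models, is *exactly* a Bayes factor for priors that may depend on the sample size. With the standard invariant initial priors, and provided the average is finite, the answer is yes for normal linear models with known variance, exponential samples and zero-mean multivariate normal samples. For the normal linear model with unknown variance, the usual power priors and training samples of a common size below the sample size, the answer is no, for every design and every weighting.

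Exactness can be restored by making the design imaginary as well, drawing it uniformly given its cross-products. We find precisely the powers of the information determinant for which the weighted average is then the Bayes factor of a proper mixture of $g$-priors. Reference priors and equally weighted minimal training samples give a closed-form Bayes factor of Maruyama–George type. Its prior tends to the Zellner–Siow prior when the normalized cross-products have a positive definite limit.

**1. Introduction.** Training samples make it possible to compare models using improper priors. The *intrinsic Bayes factor* (IBF) of Berger and Pericchi (1996a) spends a small part of the data on obtaining proper posteriors, computes a Bayes factor from the rest, and averages over the possible divisions. Nothing in this construction says that the average is itself a Bayes factor, and it need not even be a function of the sufficient statistic [see O'Hagan (1997)]. Its accepted justification is asymptotic: it approximates the Bayes factor of an *intrinsic prior*.

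Berger and Pericchi (2004), henceforth BP, introduced *conditional imaginary training samples*, which are drawn from the distribution of the data given a sufficient statistic. They were meant for occasions when the raw data are unavailable. Averaging over them also removes the conflict with sufficiency, and this raises a question. Is the average then a true Bayes factor at the actual sample size?

Section 2 shows that it is when the model has a commutative symmetry. Section 3 shows that it never is in the normal linear model with unknown variance, which includes BP's first illustration (their Example 7). Section 4 takes up BP's Example 9, in which the design matrix has been lost and their construction cannot proceed. We replace the lost design by a random one, and exactness returns.

The main special case is given in Section 5. Let the two linear models have $k_0$ and $k=k_0+q$ coefficients and residual sums of squares $R_0$ and $R_1$, with $n\ge k+2$. With reference priors, minimal training samples and equal weights, the arithmetic IBF averaged over imaginary designs is

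$$
\frac{\Gamma((n-k)/2)\,\Gamma((q+1)/2)}{\Gamma((n-k_0)/2)\,\Gamma(1/2)}\left(\frac{R_0}{R_1}\right)^{(n-k-1)/2}. \tag{1}
$$

This is exactly the Bayes factor of the $g$-prior with $(1+g)^{-1}\sim\mathrm{Beta}(1/2,(n-k-1)/2)$.

As a Bayes factor, (1) is not new. Maruyama and George (2011) chose this family of mixing distributions because it gives closed forms, and (1) is its member with Cauchy tails. Priors that turn a power of the likelihood ratio into a Bayes factor go back to Kiefer and Schwartz (1965). What appears to be new is that averaging over training samples produces such a Bayes factor exactly. A resemblance between intrinsic and Cauchy priors was already noticed in Berger and Pericchi (1996a, 1996b).

Other work uses imaginary data to construct a prior directly [Pérez and Berger (2002), Casella and Moreno (2006)]. In linear models these priors can often be written as mixtures of $g$-priors [Womack, León-Novelo and Casella (2014), Fouskakis and Ntzoufras (2022)]; see also the intrinsic prior used by Berger, García-Donato and Pericchi (2026), whose derivation we have not seen. Such methods replace the IBF by a Bayes factor, whereas our question is whether the two coincide. Closed forms also result from selecting one extreme imaginary training sample [Spiegelhalter and Smith (1982), Betancourt, Clare and Pericchi (2026)]; the latter authors obtain bounds on the IBF in this way.

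1.1. *Notation.* Model $M_1$ gives the data $\mathbf x$ a positive density $f(\mathbf x|\theta)$, $\theta\in\Theta$, and $M_0$ restricts $\theta$ to a subset. The initial priors $\pi_i^{\mathrm N}$ have marginals $m_i^{\mathrm N}$. A training sample $\mathbf x(l)$ is a fixed set of coordinates whose two marginals are almost surely finite and positive. Given weights $p_l\geq0$ that sum to one and do not depend on $\mathbf x$, put

$$
B_l=\frac{m_1^{\mathrm N}(\mathbf x)}{m_0^{\mathrm N}(\mathbf x)}\,\frac{m_0^{\mathrm N}(\mathbf x(l))}{m_1^{\mathrm N}(\mathbf x(l))},\qquad B^{\mathrm A}=\sum_l p_lB_l,\qquad B^{\mathrm C}=E[B^{\mathrm A}\mid S],
$$

where $S$ is sufficient under $M_1$. Here $B^{\mathrm A}$ is the arithmetic IBF. The *conditional IBF* $B^{\mathrm C}$ is the limit of BP's procedure as the number of imaginary training samples grows, with the data held fixed.

1.2. *Exactness and a criterion for it.*

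DEFINITION 1. A statistic is an *exact Bayes factor* if it equals $m_1/m_0$ almost everywhere, where $m_0,m_1$ are almost everywhere finite marginals of nonzero $\sigma$-finite priors $\Pi_0,\Pi_1$ on the two models. It is *calibrated* if one can take

$$
\Pi_0=\pi_0^{\mathrm N},\qquad \Pi_1=\int W(\theta_0,\cdot)\,\pi_0^{\mathrm N}(d\theta_0),
$$

with each $W(\theta_0,\cdot)$ a probability distribution. The priors may depend on the sample size and the design, but not on the responses.

Our positive results give calibrated priors, while the negative result excludes all priors. Both rest on the following distribution. Draw $\mathbf x(l)$ with parameter $\theta_0$, and complete the sample from the posterior predictive distribution of $M_1$. The completed sample has law $Q_{l,\theta_0}$, with density

$$
f(\mathbf x(l)|\theta_0)\,m_1^{\mathrm N}(\mathbf x)/m_1^{\mathrm N}(\mathbf x(l)).
$$

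LEMMA 1. *Suppose there are probability kernels $W_l$ such that, for each $\theta_0$ in $M_0$, the law of $S$ under $Q_{l,\theta_0}$ is its marginal law under the prior $W_l(\theta_0,\cdot)$. If $B^{\mathrm C}$ is almost everywhere finite, then it is a calibrated exact Bayes factor with $W=\sum_lp_lW_l$.*

PROOF. Equate the densities of the two laws of $S$ with respect to its law under $\theta_0$. Since $m_1^{\mathrm N}(\mathbf x)/f(\mathbf x|\theta_0)$ is a function of $S$, this gives

$$
m_1^{\mathrm N}(\mathbf x)\,E\left[\frac{f(\mathbf x(l)|\theta_0)}{m_1^{\mathrm N}(\mathbf x(l))}\,\Big|\,S\right]=\int f(\mathbf x|\theta)\,W_l(\theta_0,d\theta).
$$

Integrate against $\pi_0^{\mathrm N}(d\theta_0)$, divide by $m_0^{\mathrm N}(\mathbf x)$ and average over $l$. $\square$

**2. Models with a commutative symmetry.** Suppose that a group acts on $\Theta$, and that $S$ and a sufficient statistic $T_l$ for $\mathbf x(l)$ also take values in $\Theta$. There are then three Markov kernels on $\Theta$:

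- $\mathsf P$, the law of $S$ given $\theta$;
- $\mathsf K_l$, the law of $T_l$ given $S$;
- $\mathsf K_l^*$, the predictive law of $S$ given $\mathbf x(l)$, which we assume depends on $\mathbf x(l)$ only through $T_l$.

A kernel is *equivariant* if moving its starting point by a group element moves its outcome by the same element. Products of kernels are read from left to right.

THEOREM 1. *Suppose that these kernels are equivariant, and that any two equivariant kernels on $\Theta$ commute. For every submodel $M_0$ and prior $\pi_0^{\mathrm N}$ for which $B^{\mathrm C}$ is almost everywhere finite, $B^{\mathrm C}$ is a calibrated exact Bayes factor, with*

$$
W=\sum_lp_l\,\mathsf K_l\mathsf K_l^*.
$$

PROOF. The law of $T_l$ given $\theta_0$ is $\mathsf P\mathsf K_l(\theta_0,\cdot)$. Under $Q_{l,\theta_0}$ the law of $S$ is therefore $\mathsf P\mathsf K_l\mathsf K_l^*(\theta_0,\cdot)=\mathsf K_l\mathsf K_l^*\mathsf P(\theta_0,\cdot)$. Apply Lemma 1. $\square$

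To sample from the prior, one treats the null value as if it were the observed sufficient statistic, draws an imaginary training sample, completes it, and records the new sufficient statistic. Commutativity holds when an abelian group acts on itself, since equivariant kernels are then convolutions. More generally it is the defining property of a Gelfand pair [see Diaconis (1988)].

EXAMPLE 1 (Known variance). Let $\mathbf y\sim\mathcal N_n(\mathbf X\beta,\mathbf I)$, with a flat prior and with $\mathbf X(l)$ of full column rank. Take $S=\hat\beta$ and $T_l=\hat\beta(l)$. Each of $\mathsf K_l$ and $\mathsf K_l^*$ adds centered normal noise with covariance $(\mathbf X(l)'\mathbf X(l))^{-1}-(\mathbf X'\mathbf X)^{-1}$. Thus, for any design and weights,

$$
W(\theta_0,\cdot)=\sum_lp_l\,\mathcal N\bigl(\theta_0,\ 2[(\mathbf X(l)'\mathbf X(l))^{-1}-(\mathbf X'\mathbf X)^{-1}]\bigr).
$$

EXAMPLE 2 (Exponential samples). Take $n\ge2$ exponential observations with mean $\theta$, the prior $1/\theta$, and training samples of size one. With $S=\sum x_i$, the kernel $\mathsf K_l$ multiplies by a $\mathrm{Beta}(1,n-1)$ variable and $\mathsf K_l^*$ divides by one. The exact prior is the law of $\theta_0U_1/U_2$ for two independent such variables. As $n\to\infty$ it tends to the familiar intrinsic prior $\theta_0/(\theta+\theta_0)^2$. Several uncensored populations are handled coordinatewise.

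EXAMPLE 3 (Covariance matrices). Let the observations be $\mathcal N_p(0,\Sigma)$, with prior $|\Sigma|^{-(p+1)/2}$ and training samples of size at least $p$. Let $S$ and $T_l$ be the cross-product matrices, on which invertible matrices act by congruence. The three kernels are equivariant.

An equivariant kernel sends $\Sigma$ to $\Sigma^{1/2}U\Sigma^{1/2}$, where the law of $U$ is orthogonally invariant. Started from the identity, the two products of two such kernels give $U_1^{1/2}U_2U_1^{1/2}$ and $U_2^{1/2}U_1U_2^{1/2}$. These matrices have the same eigenvalues and orthogonally invariant laws, so the kernels commute. Theorem 1 thus gives an exact counterpart of the matrix-$F$ intrinsic prior of Mulder and Pericchi (2018).

**3. The linear model with the actual design.** Changes of location and scale do not commute, so the preceding argument is unavailable when both are unknown. Consider

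$$
M_1:\ \mathbf y=\mathbf X_0\beta_0+\mathbf X_1\beta_1+\sigma\varepsilon,\quad\varepsilon\sim\mathcal N_n(0,\mathbf I),\qquad M_0:\ \beta_1=0.
$$

Here $\mathbf X_0$ has $k_0\ge0$ columns, $\mathbf X_1$ has $q\ge1$ columns, and $\mathbf X=(\mathbf X_0,\mathbf X_1)$ has rank $k=k_0+q$. The initial priors are $\pi_0^{\mathrm N}=\sigma^{-1}$ and $\pi_1^{\mathrm N}=\sigma^{-1-a}$, with $a\ge0$. The reference prior has $a=0$ and the modified Jeffreys prior has $a=q$. Training samples have a common size $n^*$, with $k<n^*<n$, and $\mathbf X(l)$ has rank $k$. Write

$$
r=n^*-k,\qquad \nu=r+a,\qquad N=n-n^*.
$$

These assumptions hold for the rest of the paper.

Linear reparametrizations that preserve the two models leave $B_l$ unchanged. We therefore take $\mathbf X_0'\mathbf X_1=0$ throughout. In Lemma 2 and in the proofs of Theorems 2 and 3 we also take $\mathbf X'\mathbf X=\mathbf I$. The sufficient statistic is $S=(\hat\beta,R_1)$. Put $\tau=\hat\beta_1/\sqrt{R_1}$, so that $1+|\tau|^2=R_0/R_1$. Under $M_0$ its density is

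$$
f_0(\tau)\propto(1+|\tau|^2)^{-(n-k_0)/2}.
$$

Let $Q_l$ be the law of the completed sample for $\beta=0$, $\sigma=1$, and let $f_l$ be the density of $\tau$ under $Q_l$.

LEMMA 2. *We have $E[B_l\mid S]=f_l(\tau)/f_0(\tau)$. Under $Q_l$,*

$$
\tau=\frac{\eta+\mathbf Du}{\sqrt{A_1+|u|^2}},\qquad u=\sqrt{A_1/A_2}\;\zeta, \tag{2}
$$

*where $A_1\sim\chi_r^2$, $A_2\sim\chi^2_\nu$, $\zeta\sim\mathcal N_N(0,\mathbf I)$ and $\eta\sim\mathcal N_q(0,\mathbf I+\mathbf D\mathbf D')$ are independent. Here $\mathbf D$ is a $q\times N$ matrix such that $\mathbf I+\mathbf D\mathbf D'$ is the last $q\times q$ block of $(\mathbf X(l)'\mathbf X(l))^{-1}$.*

PROOF. Let $Q_l^0$ be the law obtained by completing the sample under $M_0$ instead of $M_1$. Then $dQ_l/dQ_l^0=B_l$.

Generate $Q_l^0$ by way of a posterior draw $(\tilde\beta_0,\tilde\sigma)$, and consider $(\mathbf y-\mathbf X_0\tilde\beta_0)/\tilde\sigma$. Its coordinates outside $l$ are standard normal. Its part on $l$ is the sum of a standard normal vector in the column space of $\mathbf X_0(l)$ and a uniformly directed residual of length $\chi_{n^*-k_0}$. These pieces are independent, so the whole vector is $\mathcal N_n(0,\mathbf I)$.

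Hence $Q_l^0$ agrees with the null distribution on functions invariant under $\mathbf y\mapsto t\mathbf y+\mathbf X_0v$, $t>0$. Since $B_l$ is invariant,

$$
E^{Q_l}h(\tau)=E^{M_0}[h(\tau)B_l]
$$

for every $h\geq0$. The function $E[B_l\mid S]$ is also invariant, and so depends only on $\tau$. This proves the first claim.

Next let $\mathbf V=(\mathbf X(l)'\mathbf X(l))^{-1}$, let $\mathbf G$ consist of the remaining rows of $\mathbf X$, and put

$$
u=(\mathbf I+\mathbf G\mathbf V\mathbf G')^{-1/2}\bigl(\mathbf y(-l)-\mathbf G\hat\beta(l)\bigr).
$$

The updating formulas for least squares are

$$
R_1=R_1(l)+|u|^2,\qquad \hat\beta=\hat\beta(l)+\tilde{\mathbf D}u,\qquad \tilde{\mathbf D}=\mathbf V\mathbf G'(\mathbf I+\mathbf G\mathbf V\mathbf G')^{-1/2}.
$$

Woodbury's identity gives $\tilde{\mathbf D}\tilde{\mathbf D}'=\mathbf V-\mathbf I$. Under $Q_l$, $A_1=R_1(l)$ is $\chi_r^2$ and independent of $\hat\beta(l)\sim\mathcal N(0,\mathbf V)$. A posterior draw of $\sigma^2$ is $A_1/A_2$, and given this draw and $\mathbf y(l)$, $u$ is $\mathcal N_N(0,\sigma^2\mathbf I)$. Taking the last $q$ coordinates gives (2). $\square$

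THEOREM 2. *For every design, every $a\ge0$, every $k<n^*<n$ and every choice of weights, $B^{\mathrm C}$ is not an exact Bayes factor.*

PROOF. Suppose that it is. Any marginal in this model is a Laplace transform evaluated at $(\mathbf X'\mathbf y,|\mathbf y|^2)$. When $R_1>0$ this argument ranges over an open set. A Laplace transform has a convex domain of finiteness, so if it is finite almost everywhere on an open set, it is finite and infinitely differentiable throughout that set. It is also positive. By Lemma 2, $f=\sum_lp_lf_l$ therefore has a $C^\infty$ version on $\mathbb R^q$.

In (2), put $z=\zeta/\sqrt{A_2+|\zeta|^2}$ and $\rho=\sqrt{1-|z|^2}$. Then

$$
\tau=\rho\,\eta/\sqrt{A_1}+\mathbf Dz, \tag{3}
$$

with $z$ independent of $(\eta,A_1)$. Given $z$, the density of $\tau$ is a constant multiple of

$$
\rho^r\bigl\{\rho^2+(\tau-\mathbf Dz)'(\mathbf I+\mathbf D\mathbf D')^{-1}(\tau-\mathbf Dz)\bigr\}^{-(q+r)/2}.
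$$

Outside a large ball, each $\tau$-derivative of this expression is $O(|\tau|^{-q-r})$, uniformly in $|z|\le1$. So all derivatives of $f$ are integrable, and its characteristic function decays faster than every power.

Let $\varphi_l$ be the characteristic function of the last coordinate of $\tau$ under $Q_l$, and let $d_l$ be the length of the last row of $\mathbf D$. Lemma 4 in the Appendix gives constants $C_l>0$ such that, as $t\to\infty$,

$$
\varphi_l(t)=\begin{cases}C_l\,t^{-\nu}[1+o(1)],&d_l=0,\\[2pt] C_l\,t^{-\nu-(N-1)/2}\bigl[\cos\bigl(d_lt-(N-1)\pi/4\bigr)+o(1)\bigr],&d_l>0.\end{cases} \tag{4}
$$

Put $\varphi=\sum_lp_l\varphi_l$. If $d_l=0$ for some $l$ of positive weight, then $t^\nu\varphi(t)$ has a positive limiting average over $[0,T]$ as $T\to\infty$. Otherwise $t^{\nu+(N-1)/2}\varphi(t)$ is a trigonometric polynomial plus $o(1)$. The polynomial is nonzero, because its terms have positive coefficients and a common phase, and so it does not tend to zero. Either case contradicts rapid decay. $\square$

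The obstruction is a lack of smoothness. It does not contradict the usual asymptotic agreement with an intrinsic prior.

**4. Imaginary designs.**

4.1. *Rotated training samples.* Suppose that the individual values of $\mathbf X_1$ and $\mathbf y$ are missing, but all cross-products of $(\mathbf X,\mathbf y)$ are known. The data sets consistent with this information are

$$
(\mathbf X^*,\mathbf y^*)=(\mathbf O\mathbf X,\mathbf O\mathbf y),\qquad \mathbf O\text{ orthogonal},\quad \mathbf O\mathbf X_0=\mathbf X_0.
$$

It is natural to draw $\mathbf O$ from Haar measure, as is done in rotation tests [Langsrud (2005)]. No assumption on the covariates is involved, since $\mathbf O\mathbf y$ follows the linear model with design $\mathbf O\mathbf X$ and the original parameters. Following de Vos (1993) and BP, we allow training samples to be weighted by their information.

DEFINITION 2. Let $\gamma\ge0$. Draw $(l,\mathbf O)$ with density proportional to $|\mathbf X^*(l)'\mathbf X^*(l)|^\gamma$ with respect to counting measure and Haar measure, where $l$ ranges over sets of size $n^*$ for which $\mathbf X_0(l)$ has rank $k_0$. The *rotated IBF* $B^{\mathrm R}$ is the expectation of $B_l$ computed from $(\mathbf X^*,\mathbf y^*)$.

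For $\gamma=0$ this is the Haar average of the ordinary arithmetic IBF. For $\gamma=1$ it is the Haar average of BP's information-weighted IBF, because the sum of the determinants does not depend on $\mathbf O$ (Binet–Cauchy).

These two cases have a further interpretation. Suppose that the rows of the original $\mathbf X_1$ are independent normal vectors with a common covariance and means linear in $\mathbf X_0$. The joint law of covariates and responses is then invariant under $\mathbf O$. So $B^{\mathrm R}$ is the conditional expectation of the real-data IBF given the cross-products.

LEMMA 3. *Append to $\mathbf X_0$ a uniformly distributed orthonormal set of at most $n^*-k_0$ columns orthogonal to $\mathbf X_0$. Restrict all columns to a set $l$ as in Definition 2, and let $t_j$ be the distance of the $j$th new column from the span of all columns before it. Then the $t_j^2$ are independent, and*

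$$
t_j^2\sim\mathrm{Beta}\bigl((n^*-k_0-j+1)/2,\ N/2\bigr).
$$

PROOF. Given the earlier columns, the $j$th new column is uniform on the unit sphere of their orthogonal complement, which has dimension $n-k_0-j+1$. The vectors in this complement that vanish outside $l$ almost surely form a subspace of dimension $n^*-k_0-j+1$. The length of the projection on that subspace is $t_j$. Its conditional law is as stated and does not depend on the earlier columns. $\square$

4.2. *The exact prior.* A *mixture of $g$-priors* uses $\sigma^{-1}d\beta_0\,d\sigma$ under both models, together with

$$
\beta_1\mid\sigma,g\sim\mathcal N_q\bigl(0,\ g\sigma^2(\mathbf X_1'\mathbf X_1)^{-1}\bigr),\qquad g\sim H,
$$

for a probability distribution $H$ on $[0,\infty)$. Such a pair of priors is calibrated. Put

$$
b=\frac{\nu-1}{2}-\gamma,\qquad c=\frac{N+r+\nu}{2},\qquad F_b(x)={}_1F_1(b;c;-x),
$$

and let $Z>0$ have density proportional to $Z^{N/2-1}(1+Z)^{-(N+1)/2-\gamma}$.

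THEOREM 3. *For every design, every $a\geq0$ and every $k<n^*<n$, the rotated IBF is exactly the Bayes factor of a mixture of $g$-priors if and only if*

$$
2\gamma\le n-k+a-1. \tag{5}
$$

*In that case $H$ is determined by*

$$
\int e^{-g\lambda/2}(1+g)^{(n-k)/2}H(dg)\ \propto\ \lambda^{-N/2}\,E\,F_b(\lambda Z/2),\qquad\lambda>0. \tag{6}
$$

Condition (5) always holds for $\gamma\le1/2$. It holds for $\gamma=1$ when $n\ge k+3$.

PROOF. *Reduction to one coordinate.* Given $(l,\mathbf X^*)$, the vector $\mathbf y^*$ has the conditional law of a response given $S$. To see this, multiply $\mathbf O$ on the right by a Haar rotation fixing $\mathbf X$, which changes neither $\mathbf X^*$ nor the weights. Lemma 2 then gives

$$
B^{\mathrm R}=f^{\mathrm R}(\tau)/f_0(\tau),
$$

where $f^{\mathrm R}$ is the density of (2) when $\mathbf D$ is computed from the random pair $(l,\mathbf X^*)$. The weighted law of $\mathbf X_1^*$ is invariant under right multiplication by orthogonal $q\times q$ matrices. Hence $f^{\mathrm R}$ is spherically symmetric, and is determined by the law of the last coordinate $\tau_q$.

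Let $d$ be the last row of $\mathbf D$, written as a column. Apply Lemma 3 to $\mathbf X_1^*$. In its notation,

$$
1+|d|^2=t_q^{-2},\qquad |\mathbf X^*(l)'\mathbf X^*(l)|=|\mathbf X_0(l)'\mathbf X_0(l)|\prod_{j=1}^qt_j^2.
$$

After weighting, $t_q^2$ is therefore $\mathrm{Beta}(\kappa/2,N/2)$ for every $l$, where $\kappa=r+1+2\gamma$. Thus $|d|^2$ is a ratio of independent $\chi_N^2$ and $\chi^2_\kappa$ variables.

Since $u$ is spherically symmetric given $A_1$, the law of $\tau_q$ depends on $d$ only through $|d|$. We may thus take $d=\zeta_2/\sqrt{A_3}$ and $\eta_q=\xi+d'\zeta_1$, where $A_3\sim\chi^2_\kappa$ and $\xi,\zeta_1,\zeta_2$ are standard normal, all independent of each other and of $(A_1,u)$. This gives

$$
\tau_q=\frac{\xi+\zeta_2'(\zeta_1+u)/\sqrt{A_3}}{\sqrt{A_1+|u|^2}}.
$$

Conditionally on everything except $(\xi,\zeta_2)$, this is centered normal with precision

$$
\lambda=\frac{A_1+|u|^2}{1+|\zeta_1+u|^2/A_3}. \tag{7}
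$$

By spherical symmetry, $f^{\mathrm R}$ is the mixture of $\mathcal N_q(0,\lambda^{-1}\mathbf I)$ over the law of (7). Lemma 5 in the Appendix shows that this law has density

$$
p(\lambda)\propto\lambda^{r/2-1}e^{-\lambda/2}\,E\,F_b(\lambda Z/2). \tag{8}
$$

*Comparison with $g$-priors.* For fixed $g$ the Bayes factor is

$$
(1+g)^{(n-k)/2}(1+gR_1/R_0)^{-(n-k_0)/2}=\frac{(1+g)^{-q/2}f_0(\tau/\sqrt{1+g})}{f_0(\tau)}.
$$

The numerator on the right is the normal scale mixture with precision $\chi^2_{n-k}/(1+g)$. A normal scale mixture determines its mixing law, by uniqueness of Laplace transforms. So $B^{\mathrm R}$ is the Bayes factor for $H$ exactly when $\lambda$ is distributed as $\chi^2_{n-k}/(1+g)$, with $g\sim H$ independent of the numerator. Since $n-k=r+N$, this is equivalent to (6).

*Existence of $H$.* Condition (5) says that $-b\le N/2$. We claim that $x^{-N/2}F_b(x)$ is then completely monotone. Note that $c>\max(b,1)$, and that $F_b>0$ by Kummer's transformation $F_b(x)=e^{-x}{}_1F_1(c-b;c;x)$.

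If $b=0$, then $F_b=1$. If $b>0$, then $F_b$ is the Laplace transform of $\mathrm{Beta}(b,c-b)$. The claim follows in both cases. If $b<0$, termwise differentiation gives

$$
-\frac{d}{dx}\bigl[x^bF_b(x)\bigr]=(-b)\,x^{b-1}F_{b+1}(x).
$$

For $-1\le b<0$, the right side is completely monotone by the cases just treated. For $b<-1$ it equals $(-b)x^{-2}[x^{b+1}F_{b+1}(x)]$. Induction on $\lceil-b\rceil$ therefore shows that $x^bF_b(x)$ is completely monotone. Multiplying by $x^{-b-N/2}$ proves the claim.

By the theorems of Bernstein and Tonelli, the right side of (6) equals $\int e^{-g\lambda/2}\mu(dg)$ for a positive measure $\mu$ on $[0,\infty)$. Integrating (8) over $\lambda$ shows that $(1+g)^{-(n-k)/2}\mu(dg)$ is finite. Its normalization is $H$.

Conversely, suppose $-b>N/2$. As $x\to\infty$, $F_b(x)\sim\Gamma(c)x^{-b}/\Gamma(c-b)$ [Olver et al. (2010), Section 13.7]. By Fatou's lemma the right side of (6) tends to infinity with $\lambda$. The left side is nonincreasing, so no $H$ exists. $\square$

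**5. Minimal and information-weighted training samples.** We now take the default choices $a=0$ and $n^*=k+1$, so that $r=\nu=1$ and $N=n-k-1$. For $1\le j\le n-k$, define

$$
B_{(j)}=\frac{\Gamma((n-k)/2)\,\Gamma((q+j)/2)}{\Gamma((n-k_0)/2)\,\Gamma(j/2)}\left(\frac{R_0}{R_1}\right)^{(n-k-j)/2}.
$$

This is the normal scale mixture with precision $\chi_j^2$, divided by $f_0$. It is therefore the Bayes factor for

$$
(1+g)^{-1}\sim\mathrm{Beta}\bigl(j/2,\ (n-k-j)/2\bigr), \tag{9}
$$

read as $g=0$ when $j=n-k$.

COROLLARY 1. *Use reference priors and minimal training samples. With equal weights $(\gamma=0)$ and $n\ge k+2$, we have $B^{\mathrm R}=B_{(1)}$, which is* (1). *With information weights $(\gamma=1)$ and $n\ge k+3$,*

$$
B^{\mathrm R}=\frac{n-k+1}{2(n-k)}\,B_{(1)}+\frac{n-k-1}{2(n-k)}\,B_{(3)}. \tag{10}
$$

PROOF. If $\gamma=0$, then $b=0$ and (8) is the $\chi_1^2$ density. If $\gamma=1$, then $b=-1$, $F_b(x)=1+2x/(N+2)$ and $EZ=N$. So (8) is proportional to the $\chi_1^2$ density multiplied by $1+N\lambda/(N+2)$. This is a mixture of $\chi_1^2$ and $\chi_3^2$ with weights in the ratio $(N+2):N$. $\square$

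EXAMPLE 4 (The one-sample problem). Consider BP's Example 7, and test that the mean is zero with $n\ge3$. By Theorem 2, their surrogate data sets give an average that no priors reproduce. Rotated training samples give

$$
B^{\mathrm R}=\frac{\Gamma((n-1)/2)}{\sqrt\pi\,\Gamma(n/2)}\left(1+\frac{t^2}{n-1}\right)^{(n-2)/2},
$$

where $t$ is Student's statistic, and this is an exact Bayes factor.

EXAMPLE 5 (The limiting priors). Let $n\to\infty$ with $k$ fixed and $\mathbf X_1'\mathbf X_1/n\to\Sigma$, a positive definite matrix. Under (9), $n/g$ converges in law to $\chi^2_j$. The prior of $\beta_1/\sigma$ then converges to the law of $\Sigma^{-1/2}\xi/\chi_j$, with $\xi\sim\mathcal N_q(0,\mathbf I)$ independent of $\chi_j$. Equal weights thus lead to the Cauchy prior of Zellner and Siow (1980), with exactly their scale.

Information weights move half of the mass to the more concentrated law with $j=3$. Since $B_{(3)}=(q+1)(R_1/R_0)B_{(1)}$, the ratio of (10) to (1) is close to $1+q/2$ when $n$ is large and $R_1/R_0$ is near one. Thus, even for normal covariates, weighting by information raises the evidence for the larger model near the null.

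EXAMPLE 6 (Other averages). For $\gamma=0$ the whole distribution of $B_l$ can be found, which also gives an independent check of (1). Orthonormalize $(\mathbf y,\mathbf X_1)$, in that order, against $\mathbf X_0$, and apply Lemma 3 to the $q+1$ rotated columns. Computing the Gram determinant of $(\mathbf X^*(l),\mathbf y^*(l))$ in two orders gives the first of the identities

$$
\frac{|\mathbf X^*(l)'\mathbf X^*(l)|}{|\mathbf X_0(l)'\mathbf X_0(l)|}\,R_1^*(l)=|\mathbf X_1'\mathbf X_1|\,R_1\prod_{j=1}^{q+1}t_j^2,\qquad R_0^*(l)=R_0t_1^2.
$$

Substituting these in a single term of BP's equation (20) yields

$$
B_l=B_{(1)}\,\Delta,\qquad \Delta=t_1^{-q}t_2\cdots t_{q+1},\qquad t_j^2\sim\mathrm{Beta}\bigl((q+2-j)/2,\ N/2\bigr).
$$

The beta moments telescope:

$$
\prod_{j=2}^{q+1}Et_j=\frac{\Gamma((q+1)/2)\,\Gamma((N+1)/2)}{\Gamma(1/2)\,\Gamma((N+q+1)/2)}=\frac1{Et_1^{-q}}.
$$

Hence $E\Delta=1$, in agreement with Corollary 1.

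The law of $\Delta$ does not depend on the data. So the geometric and median averages over rotated training samples equal $B_{(1)}$ multiplied by the constants $\exp(E\log\Delta)<1$ and $\operatorname{median}(\Delta)$, respectively. Using either amounts to keeping the prior (9) and multiplying the prior odds by that constant. Finally, $E\Delta^2=\infty$ for every $q\geq1$, so the closed form replaces a simulation with infinite variance.

**6. Conclusions.** BP judge a training-sample method by whether it behaves like a Bayesian procedure. With imaginary training samples, this can sometimes be achieved exactly. Under the assumptions stated above, we found the following.

- When equivariant kernels commute, conditioning on the sufficient statistic is enough.
- In the linear model with unknown variance, conditioning is never enough while the actual design is retained.
- Randomizing the design as well gives a mixture of $g$-priors precisely under condition (5).

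Our results concern pairs of nested models. When several linear models contain a common $M_0$, their rotated IBFs against $M_0$ all use the same null prior. If each satisfies (5), they therefore define a single Bayesian analysis.

Rotation has a price. It discards the individual covariate values, so $B^{\mathrm R}$ need not be close to the real-data IBF for unbalanced designs. It also uses the $g$-prior scale matrix, whose drawbacks for such designs are shown in BP's Section 5. We do not know whether some milder randomization can keep this sensitivity to the design and still give an exact Bayes factor.

## APPENDIX

LEMMA 4. *The expansions* (4) *hold.*

PROOF. In (3), $\rho^2\sim\mathrm{Beta}(\nu/2,N/2)$, and $z/|z|$ is uniform and independent of $\rho$. Let $\Omega$ be the characteristic function of one coordinate of $z/|z|$, and put $\psi(s)=E\exp\{-s^2/(2A_1)\}$. Then

$$
\varphi_l(t)=E\Bigl[\psi\bigl(t\rho\sqrt{1+d_l^2}\bigr)\,\Omega\bigl(td_l\sqrt{1-\rho^2}\bigr)\Bigr].
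$$

The function $\psi$ is positive, and it decays faster than every power because $A_1$ has all moments. The contribution of $\rho>t^{-3/4}$ is thus smaller than every power of $1/t$. Near zero the density of $\rho$ is asymptotic to a positive multiple of $\rho^{\nu-1}$, so

$$
E\Bigl[\psi\bigl(t\rho\sqrt{1+d_l^2}\bigr);\ \rho\le t^{-3/4}\Bigr]\sim Ct^{-\nu},\qquad C>0.
$$

This settles the case $d_l=0$.

For $d_l>0$, use the Bessel expansion [Olver et al. (2010), Section 10.17]

$$
\Omega(s)=\Gamma(N/2)(2/s)^{N/2-1}J_{N/2-1}(s)=\omega_Ns^{-(N-1)/2}\bigl[\cos\bigl(s-(N-1)\pi/4\bigr)+O(1/s)\bigr],
$$

where $\omega_N>0$. Uniformly in $\rho\le t^{-3/4}$, the argument of $\Omega$ is $td_l+O(t^{-1/2})$. Substitution gives (4). $\square$

LEMMA 5. *The variable* (7) *has density* (8).

PROOF. The density of $(A_1,u)$ is proportional to

$$
A_1^{(r+\nu)/2-1}e^{-A_1/2}(A_1+|u|^2)^{-(N+\nu)/2}.
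$$

Put $s=A_1+|u|^2$, $z=u/\sqrt s$ and $w=(\zeta_1+u)/\sqrt{A_3}$. The Jacobian is $(sA_3)^{N/2}$, so $(s,z,w,A_3)$ has density proportional to

$$
s^{r/2-1}(1-|z|^2)^{(r+\nu)/2-1}A_3^{(N+\kappa)/2-1}\exp\Bigl\{-\frac s2+\sqrt{sA_3}\,w'z-\frac{A_3}2(1+|w|^2)\Bigr\}.
$$

Now substitute $s=\lambda(1+|w|^2)$ and $A_3=v/(1+|w|^2)$. The density of $(\lambda,z,w,v)$ is proportional to

$$
\lambda^{r/2-1}(1+|w|^2)^{-(N+1)/2-\gamma}e^{-\lambda(1+|w|^2)/2}\,\bigl[v^{(N+\kappa)/2-1}e^{-v/2}\bigr]\bigl[(1-|z|^2)^{(r+\nu)/2-1}\bigr]e^{\sqrt{\lambda v}\,w'z}.
$$

Normalize the two bracketed factors to be densities. Since $(N+\kappa)/2=c-b$, they have moments $Ev^j=2^j(c-b)_j$ and $Ez_1^{2j}=(1/2)_j/(c)_j$, where $(\cdot)_j$ is the rising factorial. The second density is spherically symmetric. Using $(2j)!=4^jj!\,(1/2)_j$, we obtain

$$
E\,e^{\sqrt{\lambda v}\,w'z}={}_1F_1(c-b;c;\lambda|w|^2/2)=e^{\lambda|w|^2/2}F_b(\lambda|w|^2/2).
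$$

Integrating over $w$ in polar coordinates, with $Z=|w|^2$, gives (8). $\square$
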